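# The Price of the Adversarial Regime with a Gap and an Optimal Parametrization of the EXP3++ Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what a bandit algorithm must pay in the stochastic regime if it has to settle on the best arm of every loss sequence in which one arm leads by a linear margin. If all margins above $\gamma t$ have to be handled, the optimal stochastic regret of a Hannan consistent algorithm is $(\ln t)^2$ times a constant of order $1/\gamma^2$, even on instances with large gaps. We determine the constant exactly and attain it with a new parametrization of EXP3++. If every margin $gt$ has to be handled, then $(\ln t)^2$ is impossible, and stochastic regret $(\ln t)^{2+p}$ forces an additive term $\exp(\Theta(g^{-2/p}))$ in the number of suboptimal plays. In this sense the rate $(\ln t)^3$ and the exponential term that Seldin and Lugosi (2017) removed from the stochastic analysis form an optimal pair.

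## 1. Introduction

A multiarmed bandit algorithm can have logarithmic regret when the losses are i.i.d. (Lai and Robbins, 1985) and square-root regret when they are arbitrary (Auer et al., 2002). Bubeck and Slivkins (2012) started the search for algorithms that do both. One such algorithm is EXP3++ of Seldin and Slivkins (2014), who also studied the *adversarial regime with a gap*. There the losses are arbitrary, except that from some round on one arm leads all others by at least $gt$. Their guarantees in this regime and in the stochastic regime have the same form: a leading term of order $(\ln t)^3$ and an additive term exponential in the inverse squared gap.

Later work improved only the stochastic guarantee. Seldin and Lugosi (2017) reached $(\ln t)^2$ with a polynomial additive term by estimating gaps from unweighted losses. They gave up the regime with a gap and suggested that better importance-weighted estimates might recover it. Wei and Luo (2018) and Zimmert and Seldin (2021) reached $\ln t$, but their results do not cover the regime with a gap. We know of no published improvement on $(\ln t)^3$ there, and of no lower bound specific to it.

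We ask whether the two goals conflict. Suppose an algorithm must play the leading arm nearly always on every sequence with a gap. How much regret does this force on ordinary i.i.d. losses?

The conflict comes from the fact that the past cannot be sampled again. An arm that trails by $\Delta t$ can make up almost all of the difference in $\Delta t$ further rounds. Whether it has then taken the lead depends on small details of its earlier losses. The algorithm must have measured these in advance, while the gap still looked large. Our results are as follows.

- **+** We find the optimal coefficient of $(\ln t)^2$ for Hannan consistent algorithms that handle all gaps above $\gamma$ (Theorems 2 and 7). EXP3++ attains it and keeps its adversarial bound $4\sqrt{Kt\ln K}$.
- **+** For algorithms that handle all gaps, we determine the trade-off between the power of $\ln t$ and the additive term (Theorem 4).
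- **+** No gap estimator, weighted or not, extends the guarantee of Seldin and Lugosi to sequences with a gap at their exploration cost (Theorem 5).
- **−** In the regime with a gap we count suboptimal plays. The count bounds the regret from above, and it is the relevant loss when deviations from i.i.d. are observation errors (Gupta et al., 2019; Ito, 2021). Our lower bounds do not constrain algorithms that control only the net regret on such sequences.

Two earlier lower bounds are closest to ours. Auer and Chiang (2016) use geometrically growing phases to show that high-probability adversarial guarantees rule out stochastic regret $(\ln t)^\beta$ with $\beta<2$. Lykouris et al. (2018) adapt that argument to corruptions. It gives no sharp constant and does not reach beyond $(\ln t)^2$. Abbasi-Yadkori et al. (2018) hide a perturbation in an early, undersampled phase to obtain a lower bound for fixed-budget best-arm identification. We use both ideas.

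Section 2 gives the setting and Section 3 recalls EXP3++. Section 4 states the lower bounds and Section 5 the new parametrization. Sections 6 and 7 contain the proofs, and Section 8 concludes.

## 2. Problem Setting

There are $K\ge2$ arms. In round $t$ the algorithm plays $A_t$ and observes only $\ell_t^{A_t}\in[0,1]$. The loss vectors are independent across rounds and independent of the algorithm's randomization. Let $L_t(a)=\sum_{s\le t}\mathbb E[\ell_s^a]$, and let $N_t(a)$ count the plays of $a$ in the first $t$ rounds. The regret is
$$R(t)=\mathbb E\Big[\sum_{s\le t}\ell_s^{A_s}\Big]-\min_aL_t(a).$$

**Adversarial regime.** The losses are deterministic. We write $\bar R(t)$ for the supremum of $R(t)$ over loss sequences, which is nonnegative and nondecreasing. We call an algorithm *Hannan consistent* if $\mathbb E[(\sum_{s\le t}\ell_s^{A_s}-\min_aL_t(a))_+]=o(t)$ uniformly over loss sequences.

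**Stochastic regime.** The losses of arm $a$ are independent draws from a distribution $\nu_a$ with mean $\mu(a)$ and variance $\sigma^2(a)$. We assume a unique best arm $a^*$ and put $\Delta(a)=\mu(a)-\mu(a^*)$ and $\Delta_{\min}=\min_{a\ne a^*}\Delta(a)$. Then $R(t)=\sum_a\Delta(a)\mathbb E[N_t(a)]$. An instance is *nondegenerate* if some suboptimal arm has positive variance.

**Adversarial regime with a gap.** An environment has *gap $g\in(0,1]$ on $[\tau,T]$*, with best arm $a^*$, if
$$L_s(a)-L_s(a^*)\ge gs\qquad\text{for all }a\ne a^*\text{ and }\tau\le s\le T.$$
Let $M(t,g,\tau)$ be the supremum of $\mathbb E[t-N_t(a^*)]$ over deterministic sequences with gap $g$ on $[\tau,\infty)$. A sequence with gap $g$ on $[\tau,T]$, where $T\geq\tau$, extends to such a sequence: after round $T$, give $a^*$ loss 0 and all other arms loss 1.

An algorithm has *resolution $\gamma$* if $M(t,g,\tau)=O(t^\delta)$ for every $g>\gamma$, every $\tau$, and every $\delta>0$.

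## 3. Known Results

**Algorithm 1 (EXP3++).** Set $\tilde L_0(a)=0$ and $\eta_t=\frac12\sqrt{\ln K/(tK)}$. In round $t$, for all $a$:

1. $\varepsilon_t(a)=\min\{1/(2K),\ \eta_t,\ \xi_t(a)\}$ and $\rho_t(a)\propto e^{-\eta_t\tilde L_{t-1}(a)}$.
2. $\tilde\rho_t(a)=(1-\sum_{a'}\varepsilon_t(a'))\rho_t(a)+\varepsilon_t(a)$. Draw $A_t\sim\tilde\rho_t$.
3. $\tilde\ell_t^a=\ell_t^a\mathbf 1\{A_t=a\}/\tilde\rho_t(a)$ and $\tilde L_t(a)=\tilde L_{t-1}(a)+\tilde\ell_t^a$.

The exploration parameters $\xi_t(a)\ge0$ may depend on the past $\mathcal F_{t-1}$.

**Theorem 1 (Seldin and Slivkins, 2014).** *For any exploration parameters, $\bar R(t)\le4\sqrt{Kt\ln K}$.*

We also use the pathwise inequality behind this theorem:
$$\sum_{s\le t}\ell_s^{A_s}-\min_a\tilde L_t(a)\le\frac{\ln K}{\eta_t}+\sum_{s\le t}\sum_a\Big(\frac{\eta_s}2\rho_s(a)(\tilde\ell_s^a)^2+\varepsilon_s(a)\tilde\ell_s^a\Big).\tag{1}$$
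Its right side is nonnegative and has expectation at most $4\sqrt{Kt\ln K}$.

## 4. Lower Bounds in the Stochastic Regime

Let $\nu$ be a distribution on $[0,1]$ with mean $\mu$ and variance $\sigma^2$, and let $m(\cdot)$ denote the mean of a distribution. A *profile* is a map $x\mapsto\pi_x$ from $(0,1]$ to distributions on $[0,1]$ that is constant on each of finitely many intervals $(x_j,x_{j+1}]$. It describes an alternative past, with $x$ standing for the fraction of elapsed time. Define
$$e(\pi)=\int_0^1(m(\pi_x)-\mu)\,dx,\qquad c(\pi)=\int_0^1\mathrm{KL}(\nu\|\pi_x)\,\frac{dx}x,\qquad\kappa(\nu,r)=\inf\{c(\pi):e(\pi)>r\},$$
with $\inf\emptyset=\infty$. The quantity $\kappa$ takes the place of the minimal divergence in the bound of Burnetas and Katehakis (1996).

**Theorem 2.** *Let a Hannan consistent algorithm have resolution $\gamma>0$. In every stochastic instance with $\Delta_{\min}>2\gamma$,*
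$$\liminf_{t\to\infty}\frac{R(t)}{(\ln t)^2}\ \ge\ C_\gamma:=\sum_{a\ne a^*}\frac{\Delta(a)}{2\,\kappa\big(\nu_a,\gamma(1+\Delta(a))\big)}.$$

If the variances are positive, Lemma 9(c) below gives
$$C_\gamma\sim\frac1{2\gamma^2}\sum_{a\ne a^*}\frac{\Delta(a)\sigma^2(a)}{(1+\Delta(a))^2}\qquad\text{as }\gamma\to0.$$
The amount of exploration is therefore set by $\gamma$, and a large gap hardly reduces it.

The remaining results of this section do not assume Hannan consistency.

**Proposition 3.** *Fix a stochastic instance and a suboptimal arm $a$ with $\sigma^2(a)>0$. There is $\tau$ such that the following holds for every algorithm. Let $g\le\min\{\Delta_{\min}/6,\ \sigma^2(a)/40\}$, and let $t\ge\tau$ be even with $gt\ge\bar R(3t)+2\sqrt{t\ln(9Kt^2)}$. Put $n_t=\mathbb E[N_t(a)-N_{t/2}(a)]$, computed in the stochastic instance. Then*
$$M(3t,g,\tau)+1\ \ge\ 2^{-10}\,gt\,\exp\big(-3600\,g^2n_t/\sigma^2(a)\big).$$

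Summing over powers of two shows that, for small $\gamma$, the order $(\ln t)^2/\gamma^2$ in Theorem 2 already follows from $\bar R(t)=o(t)$.

**Theorem 4.** *(a) Suppose $\bar R(t)=O(t^\alpha)$ with $\alpha<1$, and $R(t)=O((\ln t)^{2+p})$ in one nondegenerate stochastic instance, where $p\ge0$. Let $\delta\in(0,1)$. There are $\tau$ and $c>0$ such that, for every sufficiently small $g$, the inequality*
$$M(t,g,\tau)\ge t^{1-\delta}$$
*holds for some $t\ge\exp(c\,g^{-2/p})$ if $p>0$, and for infinitely many $t$ if $p=0$.*

*(b) For $p>0$, EXP3++ with $\xi_t(a)=(\ln et)^{1+p}/t$ has stochastic regret $O((\ln t)^{2+p})$. With $C$ depending only on $K$ and $p$, it satisfies*
$$M(t,g,\tau)\le\tau+\exp(Cg^{-2/p})+C(\ln et)^{2+p}.$$

By part (a), an algorithm with stochastic regret $O((\ln t)^3)$ needs an additive term $e^{\Omega(1/g^2)}$ in any bound on $M$ that is otherwise polynomial in $\ln t$ and $1/g$. With stochastic regret $O((\ln t)^2)$, no additive term suffices. Part (b) is essentially the argument of Seldin and Slivkins (2014), included to show that (a) is tight. Its schedule does not estimate gaps at all.

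Seldin and Lugosi estimate i.i.d. gaps within a factor of two, with failure probability of order $(\ln t)/t$ and regret $O((\ln t)^2)$. This has no counterpart for the average gap $\Delta_t(a)=(L_t(a)-L_t(a^*))/t$.

**Theorem 5.** *Suppose an algorithm has $R(t)=O((\ln t)^2)$ in a nondegenerate stochastic instance and outputs estimates $\hat\Delta_t(a)$. For every $\delta>0$ there are $g>0$ and $\tau$ with the following property. For infinitely many $t$, some sequence with gap $g$ on $[\tau,\infty)$ and some $a\neq a^*$ satisfy*
$$\Pr\{\hat\Delta_t(a)\notin[\tfrac12\Delta_t(a),\Delta_t(a)]\}\ge t^{-\delta}.$$

## 5. Reparametrization and Matching Regret Guarantee for EXP3++

We first construct an upper confidence bound on $L_t(a)$ that is valid for any losses and any positive sampling probabilities. It combines logarithmic smoothing of importance weights (Neu, 2015; Sakhi et al., 2024) with the betting form of confidence bounds (Waudby-Smith and Ramdas, 2024).

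A *baseline* is a step function $v:(0,\infty)\to[0,1]$ with finitely many rational breakpoints, rational values, and $\sup_bb(1-v(b))<1$. Fix an enumeration $v_1,v_2,\dots$ of the baselines. For $\lambda>0$ put $b_s=\lambda/\tilde\rho_s(a)$ and
$$z_s^{\lambda,v}(a)=v(b_s)-\frac{\mathbf 1\{A_s=a\}}\lambda\ln\big(1+b_s(v(b_s)-\ell_s^a)\big).$$
*Block $i$* consists of the rounds with $e^{i-1}\le t<e^i$. For $t$ in block $i$ let
$$\mathrm{UCB}_t(a)=\min_{\lambda\in\Lambda_i,\ v\in\{v_1,\dots,v_i\}}\Big\{\sum_{s\le t}z_s^{\lambda,v}(a)+\frac{i+5\ln i}\lambda\Big\},\qquad\Lambda_i=\{je^{-i}:j=1,\dots,i^2\}.$$

**Proposition 6.** *In every environment, $\Pr\{\mathrm{UCB}_t(a)<L_t(a)\text{ for some }t\text{ in block }i\}\le e^{-i}/i^2$.*

*Proof.* With $y=v(b_s)$,
$$\mathbb E[e^{-\lambda z_s}\mid\mathcal F_{s-1}]=e^{-\lambda y}\big(1+\lambda(y-\mathbb E[\ell_s^a])\big)\le e^{-\lambda\mathbb E[\ell_s^a]}.$$
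Hence $\exp(\lambda L_t(a)-\lambda\sum_{s\le t}z_s)$ is a nonnegative supermartingale. By Ville's maximal inequality, it ever reaches $e^ii^5$ with probability at most $e^{-i}i^{-5}$. There are $i^3$ pairs $(\lambda,v)$. ∎

**Algorithm 2 (exploration for resolution $\gamma$).** Set $\xi_1(a)=1$. After each round $t$, with $i$ the index of its block:

1. Choose the *leader* $B_t\in\arg\min_a\sum_{s\le t}\tilde\ell_s^a/\max\{s,\sqrt t\}$.
2. Arm $a$ raises an *alarm* if $\mathrm{UCB}_t(a)-\tilde L_t(a)>\gamma\big(t+\tilde L_t(a)-\tilde L_t(B_t)\big)$.
3. Let $V_i(a)$ be the number of blocks before block $i$ in which $a$ raised an alarm.
4. Set
$$\xi_{t+1}(a)=\frac{(1+V_i(a))\sqrt i+i^{5/4}\,\mathbf 1\{a=B_t\text{ or }a\text{ raises an alarm}\}}t.$$

The right side in line 2 is $\gamma$ times an estimate of the earliest round at which $a$ could catch up with the leader. An alarm causes a burst of exploration and a small lasting increase in the rate. In the stochastic regime these increases tune the rate to its optimal value, so the algorithm never computes $\kappa$.

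**Theorem 7.** *Let $\gamma\in(0,1)$. EXP3++ with the parameters of Algorithm 2 has the following properties.*

*(a) It satisfies $\bar R(t)\le4\sqrt{Kt\ln K}$ and is Hannan consistent.*

*(b) It has resolution $\gamma$. More precisely, $M(t,g,\tau)=O((\ln t)^{5/2})$ for every $g>\gamma$ and every $\tau$.*

*(c) In every stochastic instance with $\Delta_{\min}>\gamma$, it satisfies $\limsup_{t\to\infty}R(t)/(\ln t)^2\le C_\gamma$.*

## 6. Proofs of the Lower Bounds

The first step constructs two environments and records three facts about them. Each later step proves one of the lower bounds.

**Step 1: Two environments.** Fix the stochastic instance and a suboptimal arm $a$. Write $\nu,\mu,\Delta,\sigma^2$ for the parameters of $a$, and let $p_s=\Pr\{A_s=a\}$ in this instance. Take rounds $T\ge t\ge\tau$ and a profile with $\pi_x=\nu$ for $x\le x_0$.

- Environment $\mathbb Q$ follows the instance through round $t$. Afterwards arm $a$ has loss 0 and all other arms have loss 1.
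- Environment $\mathbb P$ is the same, except that $\ell_s^a\sim\pi_{s/t}$ for $s\le t$.

Let $g\le\Delta_{\min}/2$, and let $\mathcal C$ be the event that the realized losses have gap $g$ on $[\tau,x_0t]$ with best arm $a^*$. It has the same probability in both environments. By the strong law of large numbers, this probability tends to 1 as $\tau\to\infty$, uniformly in $t$, $x_0$ and $g$.

First, suppose that one of the two environments has gap $g+h$ on $[1,T]$. Apply Hoeffding's inequality in each round after $x_0t$. Outside an event of probability $KTe^{-h^2x_0t/2}$, on $\mathcal C$ the realized losses have gap $g$ on $[\tau,T]$. Conditioning on the losses gives, in that environment,
$$\mathbb E[N_T(a)\mathbf 1_{\mathcal C}]\le M(T,g,\tau)+KT^2e^{-h^2x_0t/2}.\tag2$$

Second, let $\mathcal A$ be an event determined by the loss vectors up to round $x_0t$, the algorithm's randomization, and its observations through round $T$. The chain rule and data processing for relative entropy (see Garivier et al., 2019) give
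$$\sum_{s\le t}p_s\,\mathrm{KL}(\nu\|\pi_{s/t})\ge\mathbb Q(\mathcal A)\ln\frac1{\mathbb P(\mathcal A)}-\ln2.\tag3$$

Third, under $\mathbb Q$ the conditional mean of $\ell_s^{A_s}-\ell_s^a$ is at least $-\Delta$ for $s\le t$. Therefore
$$\sum_{s\le T}(\ell_s^{A_s}-\ell_s^a)\ge T-(1+\Delta)t-N_T(a)-|Z|,\tag4$$
where $Z$ is a sum of martingale differences with $\mathbb E[Z^2]\le t$.

**Step 2: Proof of Theorem 2.** Take a profile with $e(\pi)>\gamma(1+\Delta)$ and $c(\pi)<\infty$. If there is none, arm $a$ contributes zero to $C_\gamma$. Finiteness of $c(\pi)$ forces $\pi_x=\nu$ on the first interval $(0,x_0]$. We may assume $m(\pi_x)\ge\mu$ everywhere, since replacing the other pieces by $\nu$ increases $e(\pi)$ and decreases $c(\pi)$.

Choose $u>\Delta$, $g\in(\gamma,\Delta_{\min}/2)$ and $h>0$ such that
$$\min\{\Delta+e(\pi)-u,\ \Delta_{\min}\}>(g+h)(1+u).$$
This is possible because the inequality holds at $(u,g,h)=(\Delta,\gamma,0)$. Let $T=\lfloor(1+u)t\rfloor$.

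Under $\mathbb P$, arm $a^*$ leads by at least $\Delta_{\min}s$ in rounds $s\le t$. In rounds $t<s\le T$ it leads $a$ by at least $(\Delta+e(\pi)-u)t-O(1)$, and every other arm by at least $\Delta_{\min}t$. So $\mathbb P$ has gap $g+h$ on $[1,T]$ for large $t$.

Fix $\delta>0$, take $\tau$ with $\mathbb Q(\mathcal C)\ge1-\delta$, and put
$$\mathcal A=\mathcal C\cap\{N_T(a)\ge(u-\Delta)t/2\}.$$
By (2), Markov's inequality and the resolution assumption, $\mathbb P(\mathcal A)\le t^{-1+o(1)}$. By (4) and Hannan consistency, $\mathbb Q(\mathcal A)\ge1-\delta-o(1)$. Thus (3) gives
$$\sum_{s\le t}p_s\,\mathrm{KL}(\nu\|\pi_{s/t})\ge(1-\delta-o(1))\ln t.$$
Divide by $t$ and sum over $t\le n$. Since $\sum_{t\ge s}\mathrm{KL}(\nu\|\pi_{s/t})/t=c(\pi)+O(1/s)$, we obtain
$$c(\pi)\,\mathbb E[N_n(a)]+O(\ln n)\ge(1-\delta-o(1))\frac{(\ln n)^2}2.$$
Let $\delta\to0$, take the infimum over profiles, and sum over the arms. ∎

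**Step 3: Proof of Proposition 3.** Take $\tau$ with $\mathbb Q(\mathcal C)\ge3/4$, and let $x_0=1/2$. For $x>1/2$ let $\pi_x$ have density $1+w(\ell-\mu)$ with respect to $\nu$, where $w=20g/\sigma^2\le1/2$. Its mean is $\mu+20g$. Since $-\ln(1+y)\le-y+y^2$ for $|y|\le1/2$, we have $\mathrm{KL}(\nu\|\pi_x)\le400g^2/\sigma^2$. Put
$$T_1=\lfloor(1+\Delta-4g)t\rfloor\le2t,\qquad T=\lfloor(1+\Delta+4g)t\rfloor\le3t.$$
After round $t$, the lead of $a^*$ is at least $4gt$ under $\mathbb Q$ until round $T_1$, and at least $6gt$ under $\mathbb P$ until round $T$. So $\mathbb Q$ has gap $2g$ on $[1,T_1]$ and $\mathbb P$ has gap $2g$ on $[1,T]$. With $h=g$, the assumption on $t$ makes the last term of (2) at most 1.

Write $M=M(3t,g,\tau)$. We may assume $M+1\le gt/2$, since otherwise the claim holds. Multiply (4) by $\mathbf 1_{\mathcal C}$ and take expectations. Conditioning on the losses shows that the left side is at most $\bar R(3t)$. Hence
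$$\mathbb E_{\mathbb Q}[N_T(a)\mathbf 1_{\mathcal C}]\ge\tfrac34(4gt-1)-\sqrt t-\bar R(3t)\ge2gt.$$
By (2), the first $T_1$ rounds contribute at most $gt/2$ to this expectation. Since $T-T_1\le9gt$, the event $\mathcal A=\mathcal C\cap\{N_T(a)\ge gt/2\}$ satisfies $\frac32gt\le\frac12gt+9gt\,\mathbb Q(\mathcal A)$. Thus $\mathbb Q(\mathcal A)\ge1/9$.

By (2) again, $\mathbb P(\mathcal A)\le2(M+1)/(gt)$. Inequality (3) now yields
$$\frac{400g^2n_t}{\sigma^2}\ge\frac19\ln\frac{gt}{2(M+1)}-\ln2,$$
which rearranges to the claim. ∎

**Step 4: Proof of Theorem 4(a).** Take $a$ with $\sigma^2>0$. For some $C_1$ and all $J\ge1$ we have $\mathbb E[N_{4^J}(a)]\le C_1J^{2+p}$. Hence some $t\in\{2^{J+1},2^{J+2},\dots,2^{2J}\}$ has $n_t\le C_1J^{1+p}$. We choose $J$ so that
$$3600\,C_1g^2J^p/\sigma^2\le(\delta/2)\ln2.$$
If $p>0$, this holds for small $g$ with $J=\lceil c_1g^{-2/p}\rceil$ and a small constant $c_1$. If $p=0$, it holds for small $g$ and every $J$, so $J$ can be arbitrarily large.

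In both cases $t$ exceeds any prescribed power of $1/g$, and Proposition 3 applies. It gives $M(3t,g,\tau)\ge2^{-10}g\,t^{1-\delta/2}-1\ge(3t)^{1-\delta}$. ∎

**Step 5: Proof of Theorem 5.** Use $\tau$ and the environments of Step 3, with a fixed small $g$. Suppose the conclusion fails for this $g$ and $\tau$. Outside an event of probability $e^{-\Omega(t)}$, on $\mathcal C$ the realized losses have gap $g$ on $[\tau,T_1]$ in both environments. Outside such an event, the realized lead of $a^*$ over $a$ at round $T_1$ is also below $5gt$ under $\mathbb Q$ and above $10gt$ under $\mathbb P$.

For large even $t$, the event $\mathcal A=\mathcal C\cap\{T_1\hat\Delta_{T_1}(a)\le5gt\}$ therefore has $\mathbb Q(\mathcal A)\ge1/2$ and $\mathbb P(\mathcal A)\le2t^{-\delta}$. By (3),
$$400g^2n_t/\sigma^2\ge(\delta/2)\ln t-O(1).$$
Summing over powers of two gives $\liminf\mathbb E[N_t(a)]/(\ln t)^2\ge c\,\delta\sigma^2/g^2$ with an absolute constant $c>0$. For small $g$ this contradicts the regret assumption. ∎

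## 7. Proof of Theorem 7

We need two lemmas, which are proved in the appendix.

**Lemma 8.** *Let $Y_1,\dots,Y_T$ be adapted, with $|Y_s|\le c$ and $\sum_s\mathbb E[|Y_s|\mid\mathcal F_{s-1}]\le H$. For $\zeta\in(0,1]$,*
$$\Pr\Big\{\max_{t\le T}\Big|\sum_{s\le t}\big(Y_s-\mathbb E[Y_s\mid\mathcal F_{s-1}]\big)\Big|\ge\zeta H\Big\}\le2e^{-\zeta^2H/(4c)}.$$

For a distribution $\nu$ with mean $\mu$, and for $b>0$, define
$$\chi(b)=\sup_{\nu'}\Big\{m(\nu')-\mu-\frac{\mathrm{KL}(\nu\|\nu')}b\Big\},\qquad F(b,y)=y-\mu-\frac1b\,\mathbb E_{\ell\sim\nu}\ln\big(1+b(y-\ell)\big).$$
The supremum is over distributions on $[0,1]$. The function $\chi$ is nondecreasing and takes values in $[0,1-\mu]$. It is convex in $1/b$, hence continuous.

**Lemma 9.** *(a) If $r>0$, then $\kappa(\nu,r)>0$, and for every $\beta>1/\kappa(\nu,r)$ there is $\theta>0$ with $\int_0^1\chi(\theta x)\,dx+1/(\beta\theta)<r$.*

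*(b) For every $\zeta>0$ there is a baseline $v$ with $F(b,v(b))\le\chi(b)+\zeta$ for all $b>0$.*

*(c) If $\sigma^2>0$, then $\kappa(\nu,r)\sim r^2/\sigma^2$ as $r\downarrow0$.*

We first bound the sampling probabilities from below. We then treat the leader, the Gibbs distribution $\rho_t$, and the exploration, in that order.

**Control of the sampling probabilities.** For large real $T$ and all $s\le T$,
$$\tilde\rho_s(a)\ge\min\{\xi_s(a),(\ln T)^2/T\}.$$
If $s-1\le\sqrt T$, then $\xi_s(a)\ge T^{-1/2}$. Otherwise the block index of round $s-1$ is at least $\frac12\ln T$. So, for all $s\le T$,
$$\tilde\rho_s(a)\ge\frac{\sqrt{\ln T}}{2T}.\tag5$$
The stronger bound
$$\tilde\rho_s(a)\ge\frac{(\frac12\ln T)^{5/4}}T\tag6$$
holds if $s-1\le\sqrt T$, or if $a$ is the leader or raises an alarm after round $s-1$.

By (5), $\tilde L_t(a)$ has variance at most $2t^2/\sqrt{\ln t}$ for large $t$. Hence $\mathbb E|\tilde L_t(a)-L_t(a)|=o(t)$ uniformly over environments. Together with (1) and Theorem 1, this proves part (a).

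For the next two paragraphs, let the environment have gap $g>\gamma$ on $[\tau,\infty)$. This includes stochastic instances with $\Delta_{\min}>\gamma$. Constants depend only on $K,g,\gamma,\tau$.

**Control of the leader.** Let $w_s=1/\max\{s,\sqrt t\}$ for $s\le t$, let $w_{t+1}=0$, and put $H=\sum_sw_s\ge\frac12\ln t$. The differences $w_s-w_{s+1}$ are nonnegative and vanish for $s\le\sqrt t-1$. For large $t$ and $a\ne a^*$, summation by parts gives
$$\sum_{s\le t}w_s\,\mathbb E[\ell_s^a-\ell_s^{a^*}]=\sum_{s\le t}(w_s-w_{s+1})\big(L_s(a)-L_s(a^*)\big)\ge gH.$$
By (5) with $T=1/w_s$, every arm has $w_s\tilde\ell_s^a\le3/\sqrt{\ln t}$. Lemma 8 with $\zeta=g/2$ yields
$$\Pr\{B_t\ne a^*\}\le2K\exp\big(-g^2(\ln t)^{3/2}/96\big).\tag7$$

**Control of $\sum_t\mathbb E[\rho_t(a)]$.** Fix $a\ne a^*$, put $\zeta=(g-\gamma)/8$, and let $T$ be large. By Proposition 6, (7) and Lemma 8, the following hold outside an event of probability $O(1/(T(\ln T)^2))$.

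1. $\mathrm{UCB}_t(a)\ge L_t(a)$ for all $t\in[\zeta T,T]$.
2. $B_t=a^*$ for all $t\in[\sqrt T,T]$.
3. For $a'\in\{a,a^*\}$ and all $t\le T$, the sum of $\tilde\ell_s^{a'}-\mathbb E[\ell_s^{a'}]$ over the rounds $s\le t$ in which $a'$ satisfies (6) has absolute value at most $\zeta T$.

By item 2, arm $a^*$ satisfies (6) in every round. So $|\tilde L_t(a^*)-L_t(a^*)|\le\zeta T$ for all $t\le T$.

Put $D_t=\tilde L_t(a)-\tilde L_t(a^*)$, and let $u$ be the last round in $[\zeta T,T]$ at the end of which $a$ raises no alarm. Since $\tilde L_t(a)$ is nondecreasing in $t$, we have $D_u\le D_T+T-u+2\zeta T$. Items 1 and 2 and the definition of an alarm give
$$L_u(a)-\tilde L_u(a)\le\gamma(u+D_u)\le\gamma\big(T+(D_T)_+\big)+2\zeta T.$$
If there is no such round, take $u=\lceil\zeta T\rceil-1$. The outer inequality then holds because $L_u(a)\le\zeta T$.

Arm $a$ satisfies (6) in rounds $u+2,\dots,T$. By item 3, the difference $L_t(a)-\tilde L_t(a)$ grows by at most $1+2\zeta T\le3\zeta T$ between rounds $u$ and $T$. Combining these bounds with the gap condition,
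$$D_T\ge gT-\gamma\big(T+(D_T)_+\big)-6\zeta T.$$
Thus $D_T+\gamma(D_T)_+\ge2\zeta T$, which implies $D_T\ge\zeta T$. Since $\rho_{T+1}(a)\le e^{-\eta_{T+1}D_T}$ and the failure probabilities are summable,
$$\sum_{t=1}^\infty\mathbb E[\rho_t(a)]=O(1).\tag8$$

We always have $1+V_i(a)\le i$, so $\sum_{s\le t}\xi_s(a)=O((\ln t)^{5/2})$. As $\tilde\rho_s(a)\le\rho_s(a)+\xi_s(a)$, part (b) follows.

**Control of the alarms in the stochastic regime.** From here on, constants may depend on the instance and on the choices below. Fix $a\ne a^*$, put $r=\gamma(1+\Delta(a))$, and take $\beta>1/\kappa(\nu_a,r)$. Lemma 9, applied to $\nu_a$, provides $\theta>0$, $\zeta\in(0,1)$ and a baseline $v$ with
$$\int_0^1\chi(\theta x)\,dx+\frac1{\beta\theta}\le r-8\zeta,\qquad\mathbb E[z_s^{\lambda,v}(a)\mid\mathcal F_{s-1}]=\mu(a)+F(b_s,v(b_s))\le\mu(a)+\chi(b_s)+\zeta.$$
Call block $i$ *good* if the following hold for every $t$ in it.

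1. $B_t=a^*$.
2. $|\tilde L_t(a')-t\mu(a')|\le\zeta t$ for $a'\in\{a,a^*\}$.
3. For every $\lambda\in\Lambda_i$, the sum $\sum_{s\le t}z_s^{\lambda,v}(a)$ exceeds the sum of its conditional means by at most $\zeta t$.

The definition of a baseline keeps the argument of the logarithm away from zero. Hence $|z_s^{\lambda,v}(a)-v(b_s)|\le C_v\mathbf 1\{A_s=a\}/\tilde\rho_s(a)$ for a constant $C_v$. By (7), Lemma 8, and (5) with $T=e^i$, block $i$ fails to be good with probability $O(i^2e^{-c\sqrt i})$ for some $c>0$. So the expected number of blocks that are not good is finite.

Let $W=\lceil\ln(1/\zeta)\rceil+1$. We claim that, for large $i$, arm $a$ raises no alarm in a good block $i$ with $V_i(a)\ge\beta\sqrt i+W$.

Take $t$ in such a block. For $\zeta t<s\le t$, round $s-1$ lies in a block $j\ge i-W$, and $V_j(a)\ge\beta\sqrt i$. Therefore $\tilde\rho_s(a)\ge\beta(i-W)/s$. Let $\lambda$ be the largest element of $\Lambda_i$ not exceeding $\theta\beta(i-W)/t$. Then $b_s\le\theta s/t$ in these rounds, and $(i+5\ln i)/\lambda=(1+o(1))\,t/(\beta\theta)$. Use $\chi\le1$ for $s\le\zeta t$ and the monotonicity of $\chi$ for the remaining rounds. This gives
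$$\mathrm{UCB}_t(a)\le t\Big(\mu(a)+\int_0^1\chi(\theta x)\,dx+\frac1{\beta\theta}+3\zeta+o(1)\Big)\le t(\mu(a)+r-4\zeta).$$
The left side of the alarm condition is thus at most $(r-3\zeta)t$, while its right side is at least $(r-2\zeta)t$. This proves the claim.

Consider the last block $j\le i$ with $V_j(a)<\beta\sqrt j+W$. After it, the counter grows only in blocks that are not good or have bounded index. Consequently
$$\mathbb E[V_{i+1}(a)]\le\beta\sqrt i+O(1).$$

**Control of $\sum_t\mathbb E[\xi_t(a)]$.** The sum of $1/t$ over block $j$ is $1+O(e^{-j})$. By (7), the extra exploration in rounds with $B_t=a$ contributes $O(1)$ in expectation. For $T$ in block $i$ we obtain
$$\sum_{t\le T}\mathbb E[\xi_t(a)]\le\sum_{j\le i}\big(\beta j+O(\sqrt j)\big)+O\big(i^{5/4}\,\mathbb E[V_{i+1}(a)]\big)+O(1)=\frac\beta2i^2+O(i^{7/4}).$$
Together with (8), this gives $\limsup\mathbb E[N_T(a)]/(\ln T)^2\le\beta/2$. Let $\beta\downarrow1/\kappa(\nu_a,r)$ and sum over the arms to obtain part (c). ∎

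## 8. Discussion

We have determined the stochastic regret needed to settle on the best arm of every sequence with a gap above $\gamma$, and shown that EXP3++ attains it through the choice of exploration alone. Exploration at a rate of order $(\ln t)/t$, as used by Seldin and Lugosi (2017), is of the right order for this task. Its coefficient, however, has to reflect the smallest gap that may occur later. An estimate of the present gap cannot supply it.

Several questions remain. Theorem 2 uses Hannan consistency, and under $\bar R(t)=o(t)$ alone we obtain only the order of the constant. An algorithm might then gain by randomizing between switching early and switching late. The optimal coefficient is also undetermined for instances with $\Delta_{\min}\le2\gamma$. Finally, Theorem 7 is asymptotic, and its enumeration of baselines is not meant for practical use. A version with explicit lower-order terms would be of interest.

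## Appendix A. Proof of Lemma 8

Consider a martingale starting at zero, with increments at most $B$ and total conditional variance at most $V$. Freedman's (1975) inequality states that it ever reaches $x$ with probability at most $\exp(-x^2/(2V+2Bx/3))$. Apply this to both signs, with $B=2c$, $V=cH$ and $x=\zeta H$. ∎

## Appendix B. Proof of Lemma 9

**(a)** If $\mu=1$, then $\kappa(\nu,r)=\infty$ and $\chi=0$, so any large $\theta$ works. Let $\mu<1$. Data processing and Jensen's inequality give $\kappa(\nu,r)\ge\mathrm{kl}(\mu,\mu+r)$ for $0<r<1-\mu$, where $\mathrm{kl}$ is the binary relative entropy. This bound is positive and tends to infinity as $r\uparrow1-\mu$. By decreasing $r$ we may therefore assume $r<1-\mu$.

Mixing profiles shows that $\kappa(\nu,\cdot)$ is convex. It vanishes on $(-\infty,0)$. It is finite below $1-\mu$, as seen by taking $\pi_x=\nu$ near zero and a mixture of $\nu$ with the point mass at 1 elsewhere. So it has a subgradient $\theta>0$ at $r$. Every profile has $c(\pi)\ge\kappa(\nu,r')$ for all $r'<e(\pi)$, whence
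$$\int_0^1\Big(m(\pi_x)-\mu-\frac{\mathrm{KL}(\nu\|\pi_x)}{\theta x}\Big)dx=e(\pi)-\frac{c(\pi)}\theta\le r-\frac{\kappa(\nu,r)}\theta.$$
Take $\pi_x=\nu$ on $(0,1/n]$, and a near-maximizer for $\chi(\theta j/n)$ on $(j/n,(j+1)/n]$. Letting $n\to\infty$ gives
$$\int_0^1\chi(\theta x)\,dx\le r-\frac{\kappa(\nu,r)}{\theta}<r-\frac1{\beta\theta}.$$

**(b)** The construction follows the duality argument of Honda and Takemura (2010). Fix $b$, and put
$$h_y(\ell)=1+b(y-\ell),\qquad y_0=\max\{0,1-1/b\},\qquad G(y)=\mathbb E_\nu[1/h_y].$$
As a map from $[y_0,1]$ to $(0,\infty]$, the function $G$ is continuous, and $G(1)\le1$. If $G(y)=1$ for some $y$, choose this $y$. Otherwise $G(y_0)<1$, which forces $b>1$ and $h_{y_0}(1)=0$, and we choose $y=y_0$.

Let $\nu'$ be the measure $\nu/h_y$ plus an atom of mass $1-G(y)$ at 1. In both cases $\int h_y\,d\nu'=1$, so $m(\nu')=y$. Also $\mathrm{KL}(\nu\|\nu')\le\mathbb E_\nu\ln h_y$. Hence $F(b,y)\le\chi(b)$.

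For $y'\ge y$ we have $F(b,y')\le F(b,y)+y'-y$. So some rational $y'\in[0,1]$ satisfies $b(1-y')<1$ and $F(b,y')<\chi(b)+\zeta$. By continuity, both inequalities persist on a closed interval around $b$ with rational endpoints.

The value $y'=1$ works for all small $b$, because $F(b,1)\le b/2$. It also works for all large $b$, because $F(b,1)\le1-\mu$ and $\chi(b)\to1-\mu$. A finite cover of the remaining compact range of $b$ defines the baseline.

**(c)** The distribution with density $1+w(\ell-\mu)$ with respect to $\nu$ has mean $\mu+w\sigma^2$, and the relative entropy of $\nu$ with respect to it is $(1+O(w))w^2\sigma^2/2$. Step approximations of $w=2rx/\sigma^2$ give $\kappa(\nu,r)\le(1+o(1))r^2/\sigma^2$.

Conversely, for small $b$ the variational formula for relative entropy gives
$$\mathrm{KL}(\nu\|\nu')\ge\mathbb E_\nu\ln h_\mu-\ln\mathbb E_{\nu'}h_\mu\ge b(m(\nu')-\mu)-(1+O(b))\,b^2\sigma^2/2.$$
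Thus $\chi(b)\le(1+O(b))\,b\sigma^2/2$. Every profile satisfies $c(\pi)\ge\theta\big(e(\pi)-\int_0^1\chi(\theta x)\,dx\big)$. Taking $\theta=2r/\sigma^2$ gives $\kappa(\nu,r)\ge(1-o(1))r^2/\sigma^2$. ∎

## Appendix C. Proof of Theorem 4(b)

Consider any environment with gap $g$ on $[\tau,\infty)$, and let $T\ge\max\{\tau,\exp(Cg^{-2/p})\}$ with $C$ large. As in the derivation of (6), $\tilde\rho_s(a)\ge(\frac12\ln T)^{1+p}/T$ for all arms and all $s\le T$. By Lemma 8, every arm satisfies $|\tilde L_T(a)-L_T(a)|\le gT/3$ outside an event of probability
$$2K\exp\big(-g^2(\tfrac12\ln T)^{1+p}/36\big)\le2KT^{-2}.$$
In that case every $a\ne a^*$ has $\rho_{T+1}(a)\le e^{-\eta_{T+1}gT/3}\le T^{-2}$, because $g\ge(\ln T)^{-p/2}$ and $T\geq e^C$. Summing over $T$ and adding the total exploration $K\sum_{s\le t}(\ln es)^{1+p}/s$ proves the bound on $M$. The stochastic regime is the case $g=\Delta_{\min}$, $\tau=1$. ∎
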